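\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\CPP}{\mathcal{CPP}}
\newcommand{\CMP}{\mathcal{CMP}}
\newcommand{\CPI}{\mathcal{CPI}}
\newcommand{\CPS}{\mathcal{CPS}}
\def\KK{\mathcal K}\def\LL{\mathcal L}\def\CC{\mathcal C}\def\FF{\mathcal F}
\def\UU{\mathcal U}\def\II{\mathcal I}\def\JJ{\mathcal J}\def\TT{\mathcal T}
\def\HH{\mathcal H}\def\PP{\mathcal P}\def\EE{\mathcal E}\def\DD{\mathcal D}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\w{\mathbf w}
\def\uu{\mathbf u}\def\vv{\mathbf v}\def\g{\mathbf g}\def\p{\mathbf p}
\def\e{\mathbf e}\def\oo{\mathbf o}\def\q{\mathbf q}\def\tv{\mathbf t}\def\av{\mathbf a}
\def\Ab{\mathsf A}\def\Bb{\mathsf B}\def\Cb{\mathsf C}\def\Ib{\mathsf I}
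\def\Mb{\mathsf M}\def\Ob{\mathsf O}\def\Pb{\mathsf P}\def\Qb{\mathsf Q}
\def\Xb{\mathsf X}\def\Yb{\mathsf Y}\def\Zb{\mathsf Z}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Quantitative Set-Completely Positive Completion of Arrowhead Matrices with Applications to the Completability Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gabl studied sparse conic relaxations of two-stage stochastic quadratic problems in which $S$ set-completely positive blocks share a first-stage block $\Xb$. The resulting partial arrowhead matrix need not have a set-completely positive completion, but it always has one after $\Xb$ is replaced by $S\Xb$. We ask by what factor, in the semidefinite order, the shared block really has to grow. If the first-stage cone is not polyhedral, the answer is exactly $S$. If it is polyhedral, a factor independent of $S$ suffices. For the orthant $\R^n_+$ the best such factor is $\varphi^{n+o(n)}$, where $\varphi$ is the golden ratio, and for $\R^n$ it is asymptotic to $n/(2\ln n)$. The result for the orthant rests on a metric version of the upper bound theorem for polytopes. For doubly nonnegative completion, in contrast, the factor $n+1$ suffices. We show that the square root of the best factor is precisely the worst-case ratio of the sparse relaxation on a class of bilinear problems. On this class the sparse and the full doubly nonnegative bounds are always within a factor $\sqrt{n+1}$ of each other, although the completability gap can be exponential.
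\end{abstract}

\section{Introduction}

In \cite{Gabl21}, Gabl investigated sparse conic reformulations of quadratic problems with a first-stage variable $\x\in\KK\subseteq\R^n$ and second-stage variables $\y_i\in\KK_i\subseteq\R^{n_2}$, $i\in\irg{1}{S}$, where variables of different scenarios are never multiplied with each other. The \emph{ground cones} $\KK$ and $\KK_i$ are closed and convex. After lifting, the model only involves the blocks
\begin{align}\label{eqn:blocks}
\begin{pmatrix}\Xb&\Zb_i\T\\ \Zb_i&\Yb_i\end{pmatrix},\quad i\in\irg{1}{S},
\end{align}
which form a partial matrix with arrowhead pattern. We abbreviate such a collection by $[\Xb,\Zb_i,\Yb_i]$ and call $\Xb$ its \emph{shared block}. With $\CPP(\CC)\coloneqq\conv\{\z\z\T\colon\z\in\CC\}$, the two central cones of \cite{Gabl21} are
\begin{align*}
\CMP&\coloneqq\conv\left\{[\x\x\T,\y_i\x\T,\y_i\y_i\T]\colon \x\in\KK,\ \y_i\in\KK_i,\ i\in\irg{1}{S}\right\},\\
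\CPI&\coloneqq\left\{[\Xb,\Zb_i,\Yb_i]\colon \text{the $i$-th block in (\ref{eqn:blocks}) is in }\CPP(\KK\times\KK_i),\ i\in\irg{1}{S}\right\}.
\end{align*}
The first consists of the partial matrices that have a completion in $\CPP(\KK\times\KK_1\times\dots\times\KK_S)$, and it yields exact reformulations. The second contains the first and underlies the sparse relaxation of \cite{BGMP}. The loss caused by passing from $\CMP$ to $\CPI$ is called the \emph{completability gap}.

One of the inner approximations in \cite{Gabl21}, the cone $\CPS$, splits the shared block into $S$ summands and gives one to each scenario. The inclusion $\CPS\subseteq\CMP$ implies
\begin{align}\label{eqn:trivial}
[\Xb,\Zb_i,\Yb_i]\in\CPI\quad\Longrightarrow\quad[S\Xb,\Zb_i,\Yb_i]\in\CMP,
\end{align}
as one also sees by padding every block with zeros and adding up. Thus completability can always be restored by paying for $S$ copies of $\Xb$. Since $S$ is typically huge, we ask: \emph{how many copies are really needed?}

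To make this precise, let $\KK\neq\{\oo\}$. Consider the numbers $\lambda\geq1$ such that, for all $n_2$, all ground cones $\KK_1,\dots,\KK_S$ and all $[\Xb,\Zb_i,\Yb_i]\in\CPI$,
\begin{align}\label{eqn:def}
\text{there is an }\Xb'\preceq\lambda\Xb\text{ with }[\Xb',\Zb_i,\Yb_i]\in\CMP.
\end{align}
We call their infimum the \emph{inflation factor} $\Lambda(\KK,S)$ and set $\Lambda(\KK)\coloneqq\sup_S\Lambda(\KK,S)$. These quantities do not depend on the choice of coordinates, and (\ref{eqn:trivial}) gives $\Lambda(\KK,S)\leq S$.

The literature on completely positive completion is mainly concerned with cases where no inflation is needed. Positive semidefinite completion is always possible for chordal patterns \cite{GJSW}, whereas completely positive and doubly nonnegative completion are guaranteed only for block-clique patterns \cite{DJ}; see \cite{KKT} for the use of this fact in optimization. For $S>1$ the arrowhead pattern is block-clique only if $n\leq1$ \cite{Gabl21}. The closest later work is \cite{Gabl25}, which gives sufficient conditions for an individual arrowhead matrix with $n_2=1$ to be completable. We are not aware of an earlier general bound that improves on (\ref{eqn:trivial}).

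Quantitative questions of a similar kind have been asked for other cones. Blekherman and Shu \cite{BS} measure the failure of positive semidefinite completion on nonchordal graphs. The matrix cube theorem \cite{BTN} bounds the error of a relaxation independently of the number of its blocks. The robustness of steering \cite{BN,Jencova} measures how far several decompositions of one state are from having a common refinement. These works serve as models for our question, but they do not treat $\CMP$.

\subsubsection*{Contribution}
Let $\varphi\coloneqq(1+\sqrt5)/2$. We prove the following.
\begin{itemize}
\item $\Lambda(\KK)$ is finite if and only if $\KK$ is polyhedral. For every other cone, $\Lambda(\KK,S)=S$ for all $S$ (Theorems \ref{thm:nonpolyhedral} and \ref{thm:faces}).
\item $\Lambda(\R^n_+)=\varphi^{n+o(n)}$, and $\Lambda(\R^n_+,S)=S$ as long as $S\leq\varphi^{n-2}/n^3$ (Theorem \ref{thm:main}). This is our main result. Its geometric core is Theorem \ref{thm:metric}: a pointed cone with $n$ facets has $\varphi^{n+o(n)}$ generators which represent all of its elements with subexponential cancellation.
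\item $\Lambda(\R^n)=(1+o(1))\,n/(2\ln n)$ (Theorem \ref{thm:free}).
\item For doubly nonnegative completion the factor $1+\min\{n,n_2\}$ suffices (Theorem \ref{thm:dnn}). So two completion problems that have the same qualitative answer in \cite{DJ} are exponentially far apart quantitatively.
\item On a class of bilinear problems, $\sqrt{\Lambda(\KK,S)}$ is exactly the worst-case ratio between the $\CPI$ bound and the optimal value (Theorem \ref{thm:gap}).
\end{itemize}

\subsubsection*{Outline}
Section \ref{sec:lower} identifies situations in which (\ref{eqn:trivial}) is optimal. Section \ref{sec:upper} develops bounds that are independent of $S$. Section \ref{sec:dnn} treats doubly nonnegative blocks. In Section \ref{sec:gap} we turn to optimization and discuss the limits of our results.

\subsection*{Notation}
We follow the conventions of \cite{Gabl21}, except that the first-stage dimension is called $n$. In particular $\irg{l}{k}=\{l,\dots,k\}$ and $\Ab\bullet\Bb=\Tr(\Ab\T\Bb)$, while $\oo$, $\Ob$, $\Ib$ and $\e_j$ are the zero vector, the zero matrix, the identity and the $j$-th unit vector. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the Euclidean norm. A symmetric matrix $\Ab$ is \emph{strictly $\KK$-copositive} if $\x\T\Ab\x>0$ for all $\x\in\KK\setminus\{\oo\}$. A cone is \emph{pointed} if it contains no line. Throughout, $N\coloneqq n(n+1)/2$.

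\section{Splitting the shared block and why it is often optimal}\label{sec:lower}

If the scenarios decompose $\Xb$ along disjoint sets of extreme rays, then no part of one decomposition can be reused for another. This mechanism is familiar from quantum steering \cite{WJD}. To produce such decompositions we use Tverberg's theorem \cite{Tverberg}: any $(S-1)(d+1)+1$ points in a $d$-dimensional affine space can be partitioned into $S$ sets whose convex hulls have a common point.

\begin{lem}\label{lem:tverberg}
Assume that for some subspace $\LL\subseteq\R^n$ the cone $\KK\cap\LL$ is pointed and has at least $(S-1)N+1$ extreme rays. Then $\Lambda(\KK,S)=S$. Moreover, there is an element of $\CPI$ with at most $(S-1)N+1$ scenarios and all $\KK_i=\R_+$ for which (\ref{eqn:def}) fails whenever $\lambda<S$.
\end{lem}
\begin{proof}
Take unit vectors $\uu$ on $(S-1)N+1$ different extreme rays of $\KK\cap\LL$. The matrices $\uu\uu\T$ lie in the affine space of symmetric matrices of trace one, which has dimension $N-1$. By Tverberg's theorem there are a matrix $\Xb$ of trace one, disjoint index sets $\II_1,\dots,\II_S\subseteq\irg{1}{(S-1)N+1}$ and nonzero vectors $\z_a$ on pairwise different extreme rays such that
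\begin{align*}
\Xb=\sum_{a\in\II_i}\z_a\z_a\T,\quad i\in\irg{1}{S}.
\end{align*}
Let $n_2=(S-1)N+1$ and $\KK_i=\R^{n_2}_+$, and define an element of $\CPI$ by
\begin{align*}
\begin{pmatrix}\Xb&\Zb_i\T\\ \Zb_i&\Yb_i\end{pmatrix}\coloneqq\sum_{a\in\II_i}\begin{pmatrix}\z_a\\ \e_a\end{pmatrix}\begin{pmatrix}\z_a\\ \e_a\end{pmatrix}\T.
\end{align*}
Suppose that (\ref{eqn:def}) holds, and write $[\Xb',\Zb_i,\Yb_i]$ as a sum of generators of $\CMP$ built from vectors $(\x_l,\y_{1l},\dots,\y_{Sl})$. From $\x_l\x_l\T\preceq\lambda\Xb$ we see that $\x_l$ is in the range of $\Xb$, so that $\x_l\in\KK\cap\LL$. For $a\in\II_i$ let $\eta_{al}\geq0$ be the $a$-th entry of $\y_{il}$. The $a$-th row of $\Zb_i$ and the $a$-th diagonal entry of $\Yb_i$ give
\begin{align}\label{eqn:eta}
\z_a=\sum_l\eta_{al}\x_l,\qquad\sum_l\eta_{al}^2=1.
\end{align}
Let $\JJ_a$ be the set of those $l$ for which $\x_l=\xi_l\z_a$ with $\xi_l>0$. These sets are disjoint. Since $\z_a$ is extreme, only indices in $\JJ_a$ contribute to the first sum in (\ref{eqn:eta}). Hence $\sum_{l\in\JJ_a}\eta_{al}\xi_l=1$, and $\sum_{l\in\JJ_a}\xi_l^2\geq1$ by the Cauchy--Schwarz inequality. It follows that
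\begin{align*}
\lambda\Xb\succeq\Xb'\succeq\sum_a\sum_{l\in\JJ_a}\xi_l^2\z_a\z_a\T\succeq\sum_{i=1}^S\sum_{a\in\II_i}\z_a\z_a\T=S\Xb,
\end{align*}
so that $\lambda\geq S$. Together with (\ref{eqn:trivial}) this proves the first claim.

For the second claim, introduce one scenario for every index $a$, with $\Zb_a=\z_a\T$ and $\Yb_a=1$. Its block is in $\CPP(\KK\times\R_+)$ because $\Xb-\z_a\z_a\T\in\CPP(\KK)$. Again (\ref{eqn:def}) leads to (\ref{eqn:eta}), and the rest of the argument is unchanged.
\end{proof}

\begin{thm}\label{thm:nonpolyhedral}
If $\KK$ is not polyhedral, then $\Lambda(\KK,S)=S$ for every $S$.
\end{thm}
\begin{proof}
Let $\LL$ be the orthogonal complement of the lineality space of $\KK$. Then $\KK\cap\LL$ is closed and pointed, hence generated by its extreme rays. There are infinitely many of these, since otherwise $\KK=(\KK\cap\LL)+\LL^\perp$ would be polyhedral. Now apply Lemma \ref{lem:tverberg}.
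\end{proof}

The orthant has only $n$ extreme rays, but its sections can have many more. Counting them is what brings in the golden ratio.

\begin{lem}\label{lem:ubt}
A pointed cone that is defined by $n$ linear inequalities and any number of linear equations has at most $2\varphi^n$ extreme rays. There is a subspace $\LL$ such that $\R^n_+\cap\LL$ has at least $\varphi^{n-2}/n$ extreme rays.
\end{lem}
\begin{proof}
By the upper bound theorem \cite{McMullen}, a polytope of dimension $d\geq2$ with at most $n$ facets has at most
\begin{align*}
\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}
\end{align*}
vertices. For $n>d$ this number is attained by the polar of a cyclic polytope with $n$ vertices. Further, $\sum_j\binom{k-j}{j}$ is a Fibonacci number and lies between $\varphi^{k-1}$ and $\varphi^k$. Both binomial coefficients above have the form $\binom{k-j}{j}$ with $k\leq n$. Applying this to a bounded cross-section of the cone gives the first claim, the cases $d\leq1$ being trivial.

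For the second claim, choose $0\leq j\leq(n-1)/2$ with $\binom{n-1-j}{j}\geq\varphi^{n-2}/n$. If $j=0$, take $\LL=\R^n$. Otherwise there is a polytope of dimension $2j$ with $n$ facets and at least $\binom{n-j}{j}$ vertices. The $n$ facet functionals map the cone over this polytope isomorphically onto a section of $\R^n_+$.
\end{proof}

\section{Bounds that do not depend on the number of scenarios}\label{sec:upper}

We first reduce the search for upper bounds to a question about the first-stage cone alone. We then answer that question for general polyhedral cones, for the orthant and for the full space.

\subsection{Separation and generating sets with little cancellation}

\begin{lem}\label{lem:separation}
Let $[\Xb,\Zb_i,\Yb_i]\in\CPI$ and $\lambda\geq1$, and assume $[\lambda\Xb,\Zb_i,\Yb_i]\notin\CMP$. Then there are a strictly $\KK$-copositive $\Ab$, strictly $\KK_i$-copositive $\Cb_i$ and matrices $\Bb_i\in\R^{n_2\times n}$ with
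\begin{align}
2\sum_i\y_i\T\Bb_i\x&\leq\x\T\Ab\x+\sum_i\y_i\T\Cb_i\y_i\quad\text{for all }\x\in\KK,\ \y_i\in\KK_i,\label{eqn:valid}\\
2\sum_i\Bb_i\bullet\Zb_i&>\lambda\,\Ab\bullet\Xb+\sum_i\Cb_i\bullet\Yb_i.\label{eqn:violated}
\end{align}
If even (\ref{eqn:def}) fails, then $\Ab$ can be chosen positive definite. In either case there are sublinear functions $h_i\colon\R^n\to\R_+$ and decompositions $\Xb=\sum_l\x_{il}\x_{il}\T$ with $\x_{il}\in\KK$, one for each $i$, such that
\begin{align}\label{eqn:h}
\sum_ih_i(\x)^2\leq\x\T\Ab\x\quad\text{for all }\x\in\KK,\qquad\text{and}\qquad\sum_{i,l}h_i(\x_{il})^2>\lambda\,\Ab\bullet\Xb.
\end{align}
\end{lem}
\begin{proof}
Condition (\ref{eqn:def}) says that $[\lambda\Xb,\Zb_i,\Yb_i]$ lies in $\CMP+\{[\Pb,\Ob,\Ob]\colon\Pb\succeq\Ob\}$. This cone and $\CMP$ are both conic hulls of compact subsets of the hyperplane $\Tr\Xb+\sum_i\Tr\Yb_i=1$, so both are closed. Separation from the relevant cone gives (\ref{eqn:valid}) and (\ref{eqn:violated}), and for the larger cone also $\Ab\succeq\Ob$. By (\ref{eqn:valid}), the forms given by $\Ab$ and $\Cb_i$ are nonnegative on their ground cones. Adding a small multiple of $\Ib$ to each of them yields the required strictness and preserves both inequalities.

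Now define
\begin{align*}
h_i(\x)\coloneqq\max\{\y\T\Bb_i\x\colon\y\in\KK_i,\ \y\T\Cb_i\y\leq1\}.
\end{align*}
The maximum is over a compact set containing $\oo$, so $h_i$ is sublinear and nonnegative. If $\bar\y_i$ attains the maximum, then inserting $\y_i=h_i(\x)\bar\y_i$ into (\ref{eqn:valid}) gives the first part of (\ref{eqn:h}). For any $\y\in\KK_i$ and $\tau=(\y\T\Cb_i\y)^{1/2}$ we have
\begin{align*}
2\y\T\Bb_i\x-\y\T\Cb_i\y\leq2\tau h_i(\x)-\tau^2\leq h_i(\x)^2.
\end{align*}
Write the $i$-th block as a sum of dyadic products of vectors $(\x_{il},\y_{il})\in\KK\times\KK_i$. Summing the last inequality over these vectors and using (\ref{eqn:violated}) gives the second part.
\end{proof}

Let $\Ab$ be strictly $\KK$-copositive. We call a finite family $\UU$ of vectors $\uu\in\KK$ with $\uu\T\Ab\uu=1$ a \emph{$\gamma$-generating set for $(\KK,\Ab)$} if every $\x\in\KK$ can be written as
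\begin{align*}
\x=\sum_{\uu\in\UU}t_\uu\uu\quad\text{with}\quad t_\uu\geq0,\qquad\sum_{\uu\in\UU}t_\uu^2\leq\gamma^2\,\x\T\Ab\x.
\end{align*}

\begin{lem}\label{lem:generating}
Let $\lambda\geq1$. If for every positive definite $\Ab$ there is a $\gamma$-generating set $\UU$ for $(\KK,\Ab)$ with $\gamma^2|\UU|\leq\lambda$, then $\Lambda(\KK)\leq\lambda$. If such a set exists for every strictly $\KK$-copositive $\Ab$, then (\ref{eqn:def}) always holds with $\Xb'=\lambda\Xb$.
\end{lem}
\begin{proof}
If either claim fails, Lemma \ref{lem:separation} provides (\ref{eqn:h}) with a matrix $\Ab$ of the respective kind. Sublinearity and the Cauchy--Schwarz inequality give $h_i(\x)^2\leq\gamma^2\,\x\T\Ab\x\sum_{\uu\in\UU}h_i(\uu)^2$ on $\KK$. Therefore
\begin{align*}
\sum_{i,l}h_i(\x_{il})^2\leq\gamma^2(\Ab\bullet\Xb)\sum_{\uu\in\UU}\sum_ih_i(\uu)^2\leq\gamma^2|\UU|\,\Ab\bullet\Xb\leq\lambda\,\Ab\bullet\Xb,
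\end{align*}
which contradicts (\ref{eqn:h}).
\end{proof}

The extreme rays of $\KK$ alone are not a good choice for $\UU$. In the geometry defined by $\Ab$, the two extreme rays of $\R^2_+$ can be almost opposite, which makes $\gamma$ arbitrarily large. Redundant generators are needed, and the question is how many.

\subsection{Polyhedral ground cones: one generator per face}

\begin{thm}\label{thm:faces}
Let $\KK$ be polyhedral with lineality space $\LL$, let $f$ be the number of its faces other than $\LL$, and set $\lambda=f+2\dim\LL$. Then $[\Xb,\Zb_i,\Yb_i]\in\CPI$ implies $[\lambda\Xb,\Zb_i,\Yb_i]\in\CMP$, for any number of scenarios and any second-stage ground cones.
\end{thm}
\begin{proof}
Let $\Ab$ be strictly $\KK$-copositive. By Lemma \ref{lem:generating} it suffices to find a $1$-generating set of size $\lambda$.

Assume first that $\KK$ is pointed, and fix $\w$ with $\w\T\x>0$ on $\KK\setminus\{\oo\}$. For every nonzero face $\FF$ let $\uu_\FF$ minimize $\x\T\Ab\x$ over the polytope $\{\x\in\FF\colon\w\T\x=1\}$. The first-order optimality condition gives $\uu_\FF\T\Ab\x\geq\uu_\FF\T\Ab\uu_\FF>0$ on this polytope. After rescaling $\uu_\FF$ we thus have
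\begin{align*}
\uu_\FF\T\Ab\uu_\FF=1,\qquad\uu_\FF\T\Ab\x\geq0\quad\text{for all }\x\in\FF.
\end{align*}
Given $\x\in\FF$, let $t\geq0$ be maximal with $\x'\coloneqq\x-t\uu_\FF\in\FF$. Then $\x'$ lies in a proper face of $\FF$, and
\begin{align*}
\x\T\Ab\x=t^2+2t\,\uu_\FF\T\Ab\x'+(\x')\T\Ab\x'\geq t^2+(\x')\T\Ab\x'.
\end{align*}
We repeat this step with $\x'$ until we reach the face $\{\oo\}$. No face is used twice, so the vectors $\uu_\FF$ form a $1$-generating set.

In general, $\Ab$ is positive definite on $\LL$. Hence $\KK$ is the direct sum of $\LL$ and the pointed cone $\KK'=\{\x\in\KK\colon\vv\T\Ab\x=0\text{ for all }\vv\in\LL\}$, which has $f$ nonzero faces. The form $\x\T\Ab\x$ is additive over this sum. We take the above set for $\KK'$ and add an $\Ab$-orthonormal basis of $\LL$ together with its negative.
\end{proof}

\begin{rem}
For $\KK=\R_+$ we get $\lambda=1$, which recovers the extension of the result of \cite{DJ} given in \cite{Gabl21}. For general polyhedral $\KK$, rescaling $\x$ turns the theorem into
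\begin{align*}
\left\{[\Xb,\lambda^{-1/2}\Zb_i,\Yb_i]\colon[\Xb,\Zb_i,\Yb_i]\in\CPI\right\}\subseteq\CMP\subseteq\CPI.
\end{align*}
So the outer approximation becomes an inner approximation once its off-diagonal blocks are shrunk by a factor that does not depend on $S$.
\end{rem}

\subsection{Main result: the golden ratio governs the orthant}

For $\R^n_+$, Theorem \ref{thm:faces} gives $2^n-1$, while Section \ref{sec:lower} gives a lower bound of roughly $\varphi^n$. We now close this exponential gap. The next theorem says that the bound of Lemma \ref{lem:ubt} essentially survives when we require the generators to be well conditioned.

\begin{thm}\label{thm:metric}
There is an absolute constant $c$ with the following property. Let $\CC\subseteq\R^d$ be a pointed cone defined by $n\geq2$ linear inequalities. Then there is a set $\UU\subseteq\CC$ of at most $\varphi^n\exp(cn^{2/3}\ln n)$ unit vectors such that every $\x\in\CC$ can be written as
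\begin{align*}
\x=\sum_{\uu\in\UU}t_\uu\uu\quad\text{with}\quad t_\uu\geq0,\qquad\sum_{\uu\in\UU}t_\uu\leq\exp(cn^{2/3})\,\|\x\|.
\end{align*}
\end{thm}

The idea is to remove cancellation along one random direction at a time, and to set a summand aside once enough of these directions detect its length. We use two classical operations: the pairwise elimination of the double description method \cite{MRTT} and the conformal decomposition into elementary vectors \cite{Rockafellar}. Summands are set aside with a delay of at least $s$ rounds, so that losses compound only about $n/s$ times.

\begin{proof}
Since $\CC$ is pointed, $d\leq n$. Put
\begin{align*}
s\coloneqq\lceil n^{2/3}\rceil,\qquad m\coloneqq n+2s\leq3n,\qquad\delta\coloneqq(8\cdot3^m\varphi^n)^{-1/s}.
\end{align*}

\emph{Step 1: choice of directions.} Given $\g_1,\dots,\g_m\in\R^d$ and $\JJ\subseteq\irg{1}{m}$, let
\begin{align*}
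\CC_\JJ\coloneqq\{\vv\in\CC\colon\g_j\T\vv=0,\ j\in\JJ\},
\end{align*}
and let $\EE_\JJ$ be the set of unit vectors on the extreme rays of $\CC_\JJ$. By Lemma \ref{lem:ubt}, $|\EE_\JJ|\leq2\varphi^n$. We claim that the $\g_j$ can be chosen such that
\begin{enumerate}
\item[(i)] any $d$ of them are linearly independent,
\item[(ii)] $\|\g_j\|\leq2m$ for all $j$,
\item[(iii)] $\sum_{j\in\TT}|\g_j\T\uu|\geq\delta$ whenever $\JJ,\TT\subseteq\irg{1}{m}$ are disjoint, $|\TT|=s$ and $\uu\in\EE_\JJ$.
\end{enumerate}
Take independent standard Gaussian vectors. Then (i) holds almost surely. By Markov's inequality for $\sum_j\|\g_j\|^2$, (ii) fails with probability at most $md/(4m^2)\leq1/4$. For (iii), fix $\JJ$ and $\TT$ and condition on the $\g_j$ with $j\in\JJ$, which determine $\EE_\JJ$. For each $\uu\in\EE_\JJ$ the numbers $\g_j\T\uu$, $j\in\TT$, are independent standard Gaussians. They all lie in $(-\delta,\delta)$ with probability at most $\delta^s$. There are at most $3^m$ pairs $(\JJ,\TT)$, so (iii) fails with probability at most $3^m\cdot2\varphi^n\delta^s=1/4$. This proves the claim, and we fix such directions.

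\emph{Step 2: the generators.} For $t\in\irg{0}{m}$ let $\sigma_t(\vv)\coloneqq\{j\in\irg{1}{t}\colon\g_j\T\vv\neq0\}$. Call a nonzero $\vv\in\CC$ \emph{$t$-elementary} if it lies on an extreme ray of $\CC_\JJ$ for $\JJ=\irg{1}{t}\setminus\sigma_t(\vv)$. Let $\UU$ consist of the unit vectors $\uu$ which, for some $t\in\irg{1}{m}$, are $t$-elementary and satisfy $|\sigma_t(\uu)|<4s$. There are at most $(m+1)^{4s}$ possible pairs $(t,\sigma_t(\uu))$, so
\begin{align*}
|\UU|\leq2\varphi^n(m+1)^{4s}=\varphi^n\exp\left(O(n^{2/3}\ln n)\right).
\end{align*}

For every $t$, each $\vv\in\CC$ is a finite sum of $t$-elementary vectors $\w_k$ with
\begin{align}\label{eqn:conformal}
\sum_k|\g_j\T\w_k|=|\g_j\T\vv|,\quad j\in\irg{1}{t},
\end{align}
and in particular with $\sigma_t(\w_k)\subseteq\sigma_t(\vv)$. To see this, decompose $\vv$ along the extreme rays of the pointed polyhedral cone
\begin{align*}
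\DD\coloneqq\left\{\w\in\CC\colon\sign(\g_j\T\w)\in\{0,\sign(\g_j\T\vv)\},\ j\in\irg{1}{t}\right\}.
\end{align*}
Then (\ref{eqn:conformal}) is clear. Let $\w$ be one of the summands, let $\JJ=\irg{1}{t}\setminus\sigma_t(\w)$, and suppose $\w\pm\p\in\CC_\JJ$. Then $\w\pm\varepsilon\p\in\DD$ for small $\varepsilon>0$, so $\p$ is a multiple of $\w$. Thus $\w$ is $t$-elementary.

\emph{Step 3: the decomposition.} Let $\x\in\CC$. We maintain two finite lists of vectors in $\CC$, called \emph{active} and \emph{frozen}, whose total sum is $\x$. Zero vectors are discarded. Initially $\x$ is active and nothing is frozen. At the start of round $t=1,\dots,m$, every active $\vv$ will satisfy $|\sigma_{t-1}(\vv)|<2s$. The round consists of three operations.
\begin{enumerate}
\item[(a)] While there are active $\vv,\w$ for which $\g_t\T\vv$ and $\g_t\T\w$ have strictly opposite signs, name them so that $\theta\coloneqq|\g_t\T\vv|/|\g_t\T\w|\leq1$, and replace them by $\vv+\theta\w$ and $(1-\theta)\w$.
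\item[(b)] Replace every active vector by $t$-elementary summands as in (\ref{eqn:conformal}).
\item[(c)] Freeze every active $\vv$ with $|\sigma_t(\vv)|\geq2s$.
\end{enumerate}
In (a), the vector $\vv+\theta\w$ is orthogonal to $\g_t$ and is not selected again in this round. Hence (a) terminates, and each resulting vector is a combination of at most two of the vectors that were active at the start of the round. It therefore satisfies $|\sigma_t(\cdot)|\leq2(2s-1)+1<4s$, and (b) preserves this bound. So every frozen vector is a positive multiple of an element of $\UU$. Operation (c) establishes the condition needed for the next round.

By (i), every nonzero $\vv$ has $|\sigma_m(\vv)|\geq m-d+1>2s$. Thus nothing is active after round $m$, and $\x$ is the sum of the frozen vectors.

\emph{Step 4: the total length.} Let $\FF_r$ be the list of vectors frozen in round $r$. Put
\begin{align*}
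p_t\coloneqq\|\x\|+\sum_{r\leq t}\sum_{\vv\in\FF_r}\|\vv\|,
\end{align*}
so that $p_t=\|\x\|$ for $t\leq0$. Fix $j$. After operation (a) of round $j$, no two active vectors have strictly opposite signs under $\g_j$. At that moment, by (ii),
\begin{align*}
\sum_{\vv\text{ active}}|\g_j\T\vv|=\Big|\g_j\T\Big(\x-\sum_{r<j}\sum_{\vv\in\FF_r}\vv\Big)\Big|\leq2m\,p_{j-1}.
\end{align*}
From then on, consider the sum of $|\g_j\T\vv|$ over the active vectors and the vectors frozen in rounds $r\geq j$. It does not increase under (a), by the triangle inequality. It is unchanged under (b), by (\ref{eqn:conformal}), and under (c). Consequently
\begin{align}\label{eqn:budget}
\sum_{r\geq j}\sum_{\vv\in\FF_r}|\g_j\T\vv|\leq2m\,p_{j-1},\quad j\in\irg{1}{m}.
\end{align}

Now let $\vv\in\FF_r$, and let $\TT$ consist of the $s$ smallest elements of $\sigma_r(\vv)$. Since $|\sigma_r(\vv)|\geq2s$, we have $\TT\subseteq\irg{1}{r-s}$. As $\vv$ is $r$-elementary, (iii) applies with $\JJ=\irg{1}{r}\setminus\sigma_r(\vv)$ and gives
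\begin{align*}
\delta\|\vv\|\leq\sum_{j\leq r-s}|\g_j\T\vv|.
\end{align*}
Summing over all vectors frozen up to round $t$ and using (\ref{eqn:budget}), we obtain
\begin{align*}
\delta\,(p_t-\|\x\|)\leq\sum_{j=1}^{t-s}2m\,p_{j-1}\leq2m^2p_{t-s}.
\end{align*}
Hence $p_t\leq(1+2m^2/\delta)\,p_{t-s}$, and
\begin{align*}
p_m\leq(1+2m^2/\delta)^{\lceil m/s\rceil}\|\x\|.
\end{align*}
Both $\ln(1+2m^2/\delta)$ and $\lceil m/s\rceil$ are $O(n^{1/3})$. So the frozen vectors have total length at most $\exp(O(n^{2/3}))\|\x\|$, as required.
\end{proof}

\begin{thm}\label{thm:main}
We have $\Lambda(\R^n_+,S)=S$ whenever $S\leq\varphi^{n-2}/n^3$, and
\begin{align*}
\Lambda(\R^n_+)\leq\varphi^n\exp\left(O(n^{2/3}\ln n)\right).
\end{align*}
In particular $\lim_{n\to\infty}\Lambda(\R^n_+)^{1/n}=\varphi$. The upper bound holds for every pointed ground cone $\KK$ that is defined by $n$ linear inequalities.
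\end{thm}
\begin{proof}
If $S\leq\varphi^{n-2}/n^3$, then $(S-1)N+1\leq Sn^2\leq\varphi^{n-2}/n$, and the first claim follows from Lemmas \ref{lem:tverberg} and \ref{lem:ubt}. For the upper bound, let $\Ab$ be positive definite and apply Theorem \ref{thm:metric} to $\CC=\Ab^{1/2}\KK$. Since $\sum_\uu t_\uu^2\leq(\sum_\uu t_\uu)^2$, the set $\Ab^{-1/2}\UU$ is $\gamma$-generating for $(\KK,\Ab)$ with $\gamma=\exp(cn^{2/3})$. Lemma \ref{lem:generating} completes the proof.
\end{proof}

\subsection{Unrestricted first-stage variables}

Even for $\KK=\R^n$ some inflation is needed, because the second-stage cones may impose sign conditions. Theorem \ref{thm:faces} gives the bound $2n$, which turns out to be off by a logarithmic factor. For the upper bound below we use a greedy selection in the manner of Dvoretzky and Rogers \cite{DR}. For the lower bound we average over all orthonormal bases, as is done for steering thresholds in \cite{WJD}.

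\begin{thm}\label{thm:free}
We have $\Lambda(\R^n)=(1+o(1))\,n/(2\ln n)$ as $n\to\infty$.
\end{thm}
\begin{proof}
Let $\g$ be a standard Gaussian vector in $\R^n$. We first show that there are numbers $\lambda_n=(1+o(1))\,n/(2\ln n)$ such that
\begin{align}\label{eqn:gauss}
\sum_lh(\w_l)^2\leq\lambda_n\,\E h(\g)^2
\end{align}
for all sublinear $h\colon\R^n\to\R_+$ and all vectors with $\sum_l\w_l\w_l\T\preceq\Ib$.

Write $h$ as the support function of a compact convex set $\PP$, and let $\beta\coloneqq(\E h(\g)^2)^{1/2}$. For $\p\in\PP$ we have $h(\g)\geq\max\{0,\p\T\g\}$, so $\|\p\|\leq\sqrt2\,\beta$. Let $r\coloneqq\lceil n/\ln^2n\rceil$. For $j\in\irg{1}{r}$ choose $\p_j\in\PP$ at maximal distance $d_j$ from the span of $\p_1,\dots,\p_{j-1}$. Then $d_1\geq\dots\geq d_r\eqqcolon d$. If $\Pb$ is the orthogonal projection onto the span of $\p_1,\dots,\p_{r-1}$, then $h(\w)\leq\sqrt2\,\beta\|\Pb\w\|+d\|\w\|$ for all $\w$. By Minkowski's inequality,
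\begin{align}\label{eqn:split}
\Big(\sum_lh(\w_l)^2\Big)^{1/2}\leq\beta\sqrt{2r}+d\sqrt n.
\end{align}

To bound $d$, we may assume $d>0$. Fix $\varepsilon\in(0,1)$, put $\tau\coloneqq\sqrt{2(1-\varepsilon)\ln n}$, and let $\xi$ be a standard Gaussian number. Conditionally on its predecessors, $\p_j\T\g$ is Gaussian with standard deviation $d_j\geq d$. Hence a fixed interval of length $2\tau d$ contains all $r$ numbers $\p_j\T\g$ with probability at most $\Pr(|\xi|\leq\tau)^r$.

These numbers always lie in $[-h(-\g),h(\g)]$. If $h(\g)+h(-\g)\leq(2\tau-1)d$, then this interval is contained in $[-ad,(2\tau-a)d]$ for the integer $a=\lceil h(-\g)/d\rceil\in[0,2\tau]$. The probability of this event is therefore at most
\begin{align*}
\pi_n\coloneqq(2\tau+1)\Pr(|\xi|\leq\tau)^r.
\end{align*}
Since $r\Pr(|\xi|>\tau)=n^{\varepsilon+o(1)}$, we have $\pi_n\to0$. Moreover
\begin{align*}
2\beta\geq\E\left[h(\g)+h(-\g)\right]\geq(1-\pi_n)(2\tau-1)d.
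\end{align*}
As $r=o(n/\ln n)$, the right-hand side of (\ref{eqn:split}) is at most $(1+o(1))\beta\sqrt n/\tau$, uniformly in $h$. Since $\varepsilon$ was arbitrary, (\ref{eqn:gauss}) follows.

Suppose now that (\ref{eqn:def}) fails for $\lambda=\lambda_n$, and take $\Ab$, $h_i$ and $\x_{il}$ from Lemma \ref{lem:separation}. We can write $\x_{il}=\Xb^{1/2}\w_{il}$ with $\w_{il}$ in the range of $\Xb$, and then $\sum_l\w_{il}\w_{il}\T\preceq\Ib$. Applying (\ref{eqn:gauss}) to the functions $h_i(\Xb^{1/2}\,\cdot)$ yields
\begin{align*}
\sum_{i,l}h_i(\x_{il})^2\leq\lambda_n\,\E\sum_ih_i(\Xb^{1/2}\g)^2\leq\lambda_n\,\Ab\bullet\Xb.
\end{align*}
This contradicts (\ref{eqn:h}), so $\Lambda(\R^n)\leq\lambda_n$.

For the lower bound let $h(\x)\coloneqq\max\{0,x_1,\dots,x_n\}$. It is standard that $\mu_n\coloneqq\E h(\g)^2=(2+o(1))\ln n$. For a uniformly random orthogonal matrix $\Qb$ we have $\E h(\Qb\x)^2=\mu_n\|\x\|^2/n$. The functions $h(\Qb\,\cdot)^2$ are equicontinuous on the unit sphere, so the law of large numbers holds uniformly there. Hence for every $\varepsilon>0$ there are $S$ and orthogonal matrices $\Qb_1,\dots,\Qb_S$ with
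\begin{align*}
\frac1S\sum_ih(\Qb_i\x)^2\leq(1+\varepsilon)\frac{\mu_n}{n}\|\x\|^2\quad\text{for all }\x.
\end{align*}
Let $\KK_i=\R^n_+$. Then $[\Ib,\Qb_i,\Ib]\in\CPI$, as its $i$-th block is generated by the vectors $(\Qb_i\T\e_j,\e_j)$, $j\in\irg{1}{n}$. Suppose that $[\Xb',\Qb_i,\Ib]$ with $\Xb'\preceq\lambda\Ib$ is a sum of generators of $\CMP$ built from $(\x_l,\y_{1l},\dots,\y_{Sl})$. Since $\sum_l\y_{il}\y_{il}\T=\Ib$ and $\y_{il}\geq\oo$, each $\y_{il}$ has at most one nonzero entry. Thus
\begin{align*}
n=\Qb_i\bullet\Qb_i=\sum_l\y_{il}\T\Qb_i\x_l\leq\sum_l\|\y_{il}\|\,h(\Qb_i\x_l)\leq\sqrt n\,\Big(\sum_lh(\Qb_i\x_l)^2\Big)^{1/2}.
\end{align*}
Squaring and averaging over $i$ gives $n\leq(1+\varepsilon)\mu_n\Tr(\Xb')/n\leq(1+\varepsilon)\mu_n\lambda$. Therefore $\Lambda(\R^n)\geq n/\mu_n$.
\end{proof}

\section{Doubly nonnegative completion and why it is much cheaper}\label{sec:dnn}

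In computations, completely positive constraints are usually relaxed to doubly nonnegative ones, i.e.\ the matrix is only required to be positive semidefinite and entrywise nonnegative. The analogous inflation factor is then at most linear.

\begin{thm}\label{thm:dnn}
Assume that all blocks in (\ref{eqn:blocks}) are doubly nonnegative, and let $\rho\coloneqq\max_i\rank\Zb_i\leq\min\{n,n_2\}$. Then the partial matrix $[(1+\rho)\Xb,\Zb_i,\Yb_i]$ has a doubly nonnegative completion.
\end{thm}
\begin{proof}
Let $\Xb$ be the Gram matrix of vectors $\av_1,\dots,\av_n$ that span a space $\HH$. We can realize the $i$-th block as the Gram matrix of $\av_1,\dots,\av_n,\vv_{i1},\dots,\vv_{in_2}\in\HH\oplus\HH_i$, where $\HH,\HH_1,\dots,\HH_S$ are mutually orthogonal subspaces of one Euclidean space. Let $\Pb$ be the orthogonal projection onto $\HH$. For fixed $i$, the vectors $\Pb\vv_{ib}$ span a space of dimension $\rank\Zb_i$.

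We claim that for each $i$ there is a vector $\tv_i$ with
\begin{align}\label{eqn:t}
\|\tv_i\|^2\leq\rho,\qquad\tv_i\T\vv_{ib}\geq\|\Pb\vv_{ib}\|,\quad b\in\irg{1}{n_2}.
\end{align}
We drop the index $i$. By the minimax theorem, applied to a ball and a simplex, it is enough to show that
\begin{align}\label{eqn:alpha}
\sum_b\alpha_b\|\Pb\vv_b\|\leq\sqrt\rho\,\Big\|\sum_b\alpha_b\vv_b\Big\|\quad\text{for all }\alpha_b\geq0.
\end{align}
Let $\uu_b\coloneqq\Pb\vv_b/\|\Pb\vv_b\|$, or $\uu_b\coloneqq\oo$ if $\Pb\vv_b=\oo$, and put $\Mb\coloneqq\sum_b\alpha_b\uu_b\vv_b\T$. The left-hand side of (\ref{eqn:alpha}) equals $\Tr\Mb$. Since $\rank\Mb\leq\rho$, it is at most $(\rho\,\Mb\bullet\Mb)^{1/2}$. Because $\vv_b\T\vv_c\geq0$ for all $b$ and $c$,
\begin{align*}
\Mb\bullet\Mb=\sum_{b,c}\alpha_b\alpha_c(\uu_b\T\uu_c)(\vv_b\T\vv_c)\leq\Big\|\sum_b\alpha_b\vv_b\Big\|^2.
\end{align*}
This proves the claim.

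Let $\q_i\in\R^{n_2}$ have the entries $\tv_i\T\vv_{ib}$, and let $\q$ be the concatenation of $\q_1,\dots,\q_S$. By (\ref{eqn:t}) and the Cauchy--Schwarz inequality, $\q_i\q_i\T\preceq\rho\Yb_i$. With $\lambda=1+\rho$, take the Gram matrix of all vectors $\sqrt\lambda\,\av_k$ and $\vv_{ib}/\sqrt\lambda$. To its second-stage part add the positive semidefinite matrix
\begin{align*}
\frac1\lambda\left(\q\q\T+\Diag\left(\rho\Yb_1-\q_1\q_1\T,\dots,\rho\Yb_S-\q_S\q_S\T\right)\right).
\end{align*}
The result is positive semidefinite and has the prescribed blocks $\lambda\Xb$, $\Zb_i$ and $\Yb_i$. Its remaining entries belong to scenarios $i\neq j$ and equal
\begin{align*}
\frac1\lambda\left((\Pb\vv_{ib})\T(\Pb\vv_{jc})+(\tv_i\T\vv_{ib})(\tv_j\T\vv_{jc})\right),
\end{align*}
which is nonnegative by (\ref{eqn:t}).
\end{proof}

\begin{exmp}
For $n_2=1$ the factor $2$ cannot be improved. Let $n=S=2$ and $0<\theta<1$, and take
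\begin{align*}
\Xb=\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix},\qquad\Zb_i=\sqrt{1-\theta^2}\,\e_i\T,\qquad\Yb_i=1.
\end{align*}
Both blocks are doubly nonnegative. If we replace $\Xb$ by $\lambda\Xb$ and fill in the missing entry with $y\geq0$, the Schur complement of $\lambda\Xb$ has diagonal entries $1-1/\lambda$ and off-diagonal entry $y+\theta/\lambda$. A doubly nonnegative completion therefore requires $\lambda\geq1+\theta$.
\end{exmp}

\section{Consequences for the completability gap}\label{sec:gap}

We now consider a bilinear relative of the third family of test problems in \cite{Gabl21}:
\begin{align}\label{eqn:problem}
v\coloneqq\max\Big\{\sum_{i=1}^S\y_i\T\Bb_i\x\colon\ \x\T\Ab\x+\sum_{i=1}^S\y_i\T\Cb_i\y_i\leq1,\ \x\in\KK,\ \y_i\in\KK_i\Big\},
\end{align}
where $\Ab$ is positive definite and each $\Cb_i$ is strictly $\KK_i$-copositive. Its sparse relaxation is
\begin{align}\label{eqn:relaxation}
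v_{\CPI}\coloneqq\max\Big\{\sum_{i=1}^S\Bb_i\bullet\Zb_i\colon\ \Ab\bullet\Xb+\sum_{i=1}^S\Cb_i\bullet\Yb_i\leq1,\ [\Xb,\Zb_i,\Yb_i]\in\CPI\Big\}.
\end{align}
By homogeneity,
\begin{align}\label{eqn:homogeneous}
\sum_i\y_i\T\Bb_i\x\leq v\Big(\x\T\Ab\x+\sum_i\y_i\T\Cb_i\y_i\Big)\quad\text{for all }\x\in\KK,\ \y_i\in\KK_i.
\end{align}
So (\ref{eqn:relaxation}) would be exact with $\CMP$ in place of $\CPI$, and the entire difference $v_\CPI-v$ is a completability gap.

\begin{thm}\label{thm:gap}
For given $\KK$ and $S$ we have $v\leq v_\CPI\leq\sqrt{\Lambda(\KK,S)}\,v$. The supremum of $v_\CPI/v$ over all instances with $v>0$ equals $\sqrt{\Lambda(\KK,S)}$.
\end{thm}
\begin{proof}
The first inequality is clear. Let $[\Xb,\Zb_i,\Yb_i]$ be feasible for (\ref{eqn:relaxation}), let $\lambda>\Lambda(\KK,S)$, and take $\Xb'$ as in (\ref{eqn:def}). Rescaling $\x$ in the generators shows that $[\Xb'/\lambda,\Zb_i/\sqrt\lambda,\Yb_i]\in\CMP$. Summing (\ref{eqn:homogeneous}) over these generators gives
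\begin{align*}
\lambda^{-1/2}\sum_i\Bb_i\bullet\Zb_i\leq v\Big(\Ab\bullet\Xb'/\lambda+\sum_i\Cb_i\bullet\Yb_i\Big)\leq v,
\end{align*}
which proves the second inequality.

Conversely, suppose that (\ref{eqn:def}) fails for some $\lambda\geq1$ and some $[\Xb,\Zb_i,\Yb_i]\in\CPI$. Use the matrices from Lemma \ref{lem:separation} as problem data. Then $v\leq1/2$ by (\ref{eqn:valid}). Let $\kappa$ be the right-hand side of (\ref{eqn:violated}), which is positive because our element of $\CPI$ is nonzero. The point $\kappa^{-1}[\lambda\Xb,\sqrt\lambda\,\Zb_i,\Yb_i]$ is feasible for (\ref{eqn:relaxation}), and its objective value exceeds $\sqrt\lambda/2$. Thus $v_\CPI>\sqrt\lambda\,v$, and $v>0$ by the inequality already shown.
\end{proof}

If all ground cones are orthants, there are two doubly nonnegative models. Let $v_{\rm sparse}$ be the value of (\ref{eqn:relaxation}) when the blocks are only required to be doubly nonnegative. Let $v_{\rm full}$ be its value when the partial matrix is required to have a doubly nonnegative completion.

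\begin{thm}\label{thm:blind}
Let all ground cones be orthants and all $\Cb_i$ positive definite. Then
\begin{align*}
v_{\rm full}\leq v_{\rm sparse}\leq\sqrt{1+\min\{n,n_2\}}\;v_{\rm full}.
\end{align*}
On the other hand, whenever $\lambda\coloneqq\lfloor\varphi^{n-2}/n^3\rfloor-1\geq1$, there is an instance with $n_2=1$ and
\begin{align*}
\sqrt2\,v_{\rm full}\geq v_{\rm sparse}\geq v_\CPI>\sqrt\lambda\,v>0.
\end{align*}
\end{thm}
\begin{proof}
Clearly $v_{\rm full}\leq v_{\rm sparse}$. Given a feasible point of the sparse model, take the completion from Theorem \ref{thm:dnn} and divide its first $n$ rows and columns by $\sqrt{1+\rho}$. This gives a doubly nonnegative completion of $[\Xb,\Zb_i/\sqrt{1+\rho},\Yb_i]$, which proves the first claim.

For the second claim, Lemmas \ref{lem:tverberg} and \ref{lem:ubt} provide an element of $\CPI$ with all $\KK_i=\R_+$ for which (\ref{eqn:def}) fails. The second part of the proof of Theorem \ref{thm:gap} turns it into an instance with $v_\CPI>\sqrt\lambda\,v>0$.
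\end{proof}

Thus, on this class, the sparse and the full doubly nonnegative bounds remain comparable even where the completability gap is exponential. The comparison of these two models, as carried out numerically in \cite{BGMP,Gabl21}, can therefore reveal only a small part of that gap in the worst case.

\subsection{Limitations of the inflation approach}

Changing the shared block destroys lifted linear constraints that couple $\x$ and $\y_i$. Hence Theorem \ref{thm:gap} does not cover such constraints. The following example shows that with them the ratio is not bounded independently of $S$, even for polyhedral cones.

\begin{exmp}
For $M>1$, maximize $\sum_{i=1}^SM^iy_{i1}\left(1-M^i(1-x)\right)$ subject to $(x,y_{i1},y_{i2})$ lying in the unit simplex for every $i$. With $u=1-x$, the best contribution of scenario $i$ is $\max\{0,M^iu(1-M^iu)\}$. The last positive contribution is at most $1/4$, and the earlier ones add up to at most $1/(M-1)$. So the optimal value is at most $1/4+1/(M-1)$.

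In the $\CPI$ relaxation, each scenario may use its own distribution of $u$, as long as the first two moments agree. Fix $\varepsilon\in(0,1)$. The point $(1/2,1/3)$ is interior to $\conv\{(u,u^2)\colon u\in[0,1]\}$. Hence, for large $M$, there is for each $i$ a distribution on $[0,1]$ with moments $(\varepsilon/2,\varepsilon/3)$ and mass at least $1-\varepsilon$ at $u=1/(2M^i)$. The value of the relaxation is then at least $(1-\varepsilon)S/4$.
\end{exmp}

\section*{Conclusion}

We measured the distance between $\CPI$ and $\CMP$ by the factor by which the shared block must grow. The factor $S$ that comes from splitting this block is optimal for every nonpolyhedral first-stage cone. For the orthant it remains optimal up to $\varphi^{n-o(n)}$ scenarios, and the factor never exceeds $\varphi^{n+o(n)}$. For the full space it is asymptotic to $n/(2\ln n)$.

Two questions remain open. If one insists on $\Xb'=\lambda\Xb$ in (\ref{eqn:def}), our results only place the base of the exponential growth for the orthant between $\varphi$ and $2$. Also, we have shown the factor in Theorem \ref{thm:dnn} to be optimal only for $n_2=1$.

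\end{document}
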